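# When Does an Optimal Multi-period Vertex Cover Become Periodic?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Fuel Management, Periodic Solutions, Bipartite Graphs, Cactus Graphs, PSPACE-completeness.

**Abstract:** In the multi-period vertex cover problem with time-independent costs, re-treating one fixed vertex cover is asymptotically optimal. We ask how many periods an exactly optimal plan must spend outside this periodic regime, and we answer for every hereditary class of graphs closed under gluing at a vertex. If the class contains only bipartite graphs, and costs and regrowth times are bounded integers, then $O(n^2)$ periods suffice on $n$ vertices for every horizon, and the problem is in NP. In every other such class, $2^{\Omega(n)}$ periods can be necessary and the problem is PSPACE-complete when the horizon is written in binary. This holds with costs and regrowth times below an absolute constant, on cactus graphs of maximum degree six. On chordal graphs, regrowth times 1 and 2 are enough.

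## 1 INTRODUCTION

Burning or harvesting a piece of land lowers the risk of wildfire only until the vegetation has grown back, so treatments have to be planned over many years (Minas et al., 2014). In (Demange and Tanasescu, 2016) this task is modelled by a graph problem, *Zero Risk Fuel Treatment Scheduling* ($ZFTS$): treat cells at minimum cost so that two adjacent cells are never old together. That paper recommends choosing one vertex cover for suitable weights and re-treating its cells whenever they become old. With a minimum weight cover, this strategy is asymptotically optimal for long horizons. Algorithms follow for bipartite, chordal and planar graphs.

It is then natural to expect that an optimal plan itself follows this strategy, apart from short adjustments to the initial ages and to the end of the horizon. We call the necessary length of these adjustments the *settling time*. Its finiteness is an instance of the eventual periodicity of optimal walks in a finite graph (see, e.g., (Cohen et al., 1985)). Here, however, the graph of states is exponentially large. To our knowledge, the actual size of the settling time has not been investigated.

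The hardness known for $ZFTS$ is NP-hardness, inherited from MIN VERTEX COVER. The version with a budget in each period is strongly NP-complete on paths (Della Croce et al., 2020). Temporal and multistage vertex cover (Akrida et al., 2018; Fluschnik et al., 2019) concern graphs whose changing edge sets are listed in the input. PSPACE-hardness is known for other periodic optimisation problems (Orlin, 1981; Klaška et al., 2023). The work closest to ours in method concerns reconfiguration. Moving between maximum independent sets one vertex at a time is PSPACE-complete on graphs of some bounded bandwidth (Wrochna, 2018), whereas token jumping is in NP on bipartite graphs (Lokshtanov and Mouawad, 2019). These results do not transfer directly, since a treatment plan may change any number of cells at once.

In this work we show that odd cycles decide the settling time in hereditary classes closed under gluing at a vertex. These include the three classes above. With bounded integer costs and regrowth times, bipartite landscapes settle in $O(n^2)$ periods. If the class contains one odd cycle, then optimal plans may have to change their vertex cover exponentially often, and $ZFTS$ with a binary horizon is PSPACE-complete. The hard graphs are cacti, on which MIN WEIGHTED VERTEX COVER is solvable in linear time.

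Section 2 defines the settling time and Section 3 deals with bipartite graphs. Section 4 contains the constructions and ends with the dichotomy, Proposition 5.

## 2 THE MODEL

A *landscape* is a graph $G=(I,E)$ on $n\ge1$ cells, with three integers for each cell $i$:

- a regrowth time, or *threshold*, $o_i\ge 1$;
- a treatment cost $c_i\ge 1$;
- the number $r_i\in\{0,\dots,o_i\}$ of initial periods during which $i$ is young without treatment. Its initial age is $o_i-r_i$.

A *plan* for the horizon $T$ is a set of treatments in the periods $1,\dots,T$. Treating $i$ in period $t$ costs $c_i$ and *protects* $i$ in the periods $t,\dots,t+o_i-1$. Let $Y_t$ be the set of cells protected in period $t$, and let $G^t$ be the subgraph induced by $\{i: r_i<t\}$. A plan is *feasible* if $Y_t$ meets every edge of $G^t$ for all $t\le T$. This is the timing used in the proof of Proposition 4 of (Demange and Tanasescu, 2016).

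We write $\beta(T)$ for the minimum cost of a feasible plan. The decision version of $ZFTS$ asks whether $\beta(T)$ is at most a given number, with all numbers written in binary. It is in PSPACE by Savitch's theorem: guess the treatments period by period, storing only the date, the cost so far and the remaining protections.

### 2.1 Notations and First Properties

A class of graphs is *hereditary* if it is closed under induced subgraphs. It is *closed under gluing* if identifying one vertex of a member with one vertex of a disjoint member gives a member. A *$(2h+1)$-cactus* is a connected graph whose blocks are edges or cycles of length $2h+1$. *Instant* $t$ is the boundary between periods $t$ and $t+1$. We put

$$\ell=\max_i r_i,\qquad L=\operatorname{lcm}_i o_i,\qquad C=\sum_i c_i,\qquad \omega_i=c_i/o_i .$$

Let $\tau_t$ and $\tau$ be the minimum $\omega$-weights of vertex covers of $G^t$ and $G$. Thus $\tau_t=\tau$ for $t>\ell$.

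Following Demange and Tanasescu, we spread the cost of each treatment evenly over the periods it protects. The total charged to period $t$ is its *load* $\lambda_t$. A feasible plan costs

$$\sum_{t\ge1}\lambda_t\ \ge\ \sum_{t=1}^T\tau_t=:LB(T). \tag{1}$$

A period $t\le T$ is *tight* if $\lambda_t=\tau_t$. Equivalently, $Y_t$ is a minimum weight vertex cover of $G^t$ and no cell is protected twice. A plan is *lossless* if it costs $LB(T)$, that is, if all its periods are tight and no protection extends beyond $T$.

An interval of tight periods after $\ell$ is *steady* if $Y_t$ is constant on it. In such an interval the plan is exactly the periodic strategy: each cell of a minimum weight cover is re-treated when its protection expires.

**Definition.** The *settling time* $\sigma$ of a landscape is the least $s\ge0$ such that, for every $T>s$, some optimal plan has a steady interval of at least $T-s$ periods.

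The *state* of a tight period $t>\ell$ records, for each cell, how many periods its current treatment still protects, $t$ included. The entry is 0 for an unprotected cell. We use two operations, both of which preserve feasibility.

- *Deletion.* If tight periods $\ell<t<t'$ have the same state, remove the treatments in $(t,t']$ and advance the later ones by $t'-t$. This removes the loads of $(t,t']$ and keeps all other loads.
- *Insertion.* If $t>\ell$ is tight, delay the treatments after $t$ by $L$, and re-treat each $i\in Y_t$ on expiry $L/o_i$ times. This inserts $L$ steady periods at cost $L\tau$.

**Lemma 1.** *An optimal plan has at most $3CL$ non-tight periods in $(\ell,T]$.*

*Proof.* Assume $T>\ell$. No cell is protected by three treatments at once, since the middle one could be dropped. Hence the treatments made up to period $\ell$ contribute at most $2C$ to later loads. The treatments after $\ell$ cost at most $(T-\ell)\tau+C$, since they could be replaced by treating each cell $i$ of a minimum weight cover in the periods $\ell+1,\ell+1+o_i,\dots$. Therefore $\sum_{\ell<t\le T}(\lambda_t-\tau)\le 3C$. Each term is a non-negative multiple of $1/L$. □

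**Proposition 1.** *Every landscape satisfies $\sigma\le \ell+3CL+L\prod_i(o_i+1)$. Moreover, $\beta(T+L)=\beta(T)+L\tau$ for all $T>\sigma$.*

*Proof.* Let $s$ be the stated bound, and take an optimal plan for $T>s$. While two tight periods after $\ell$ have the same state and are congruent modulo $L$, apply a deletion. By Lemma 1 the final horizon is at most $s$. Each deleted period saved at least $\tau$, and a tight period after $\ell$ remains. Insertions at this period restore the horizon $T$. The resulting plan is optimal and has a steady interval of at least $T-s$ periods.

Now let $T>\sigma$. An insertion gives $\beta(T+L)\le\beta(T)+L\tau$. Some optimal plan for $T+L$ has $L+1$ consecutive steady periods. The first and the last have the same state, so a deletion gives the reverse inequality. □

**Remark 1.** *If all thresholds equal $o$, then $\sigma\le o$.* Write $T=qo+s$ with $1\le s\le o$. No treatment protects two of the periods $s,s+o,\dots,T$, so $\beta(T)\ge o\tau_s+qo\tau$. This value is attained by treating a minimum weight cover of $G^s$ in period 1, and one of $G$ in the periods $s+1,s+1+o,\dots$. That plan is steady after period $o$.

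## 3 BIPARTITE LANDSCAPES

By Lemma 1, it remains to understand long intervals of tight periods. In a bipartite graph they can be shortened. We use the classical lattice structure of minimum cuts (Picard and Queyranne, 1980), and choose the dates of the changes so that no protection is wasted.

**Lemma 2.** *Let $G$ be bipartite and let $[u,v]$ be an interval of tight periods after $\ell$. The treatments after $u$ can be chosen anew so as to reach the state of period $v$, through tight periods only, in a period $v'$ with $v'\equiv v \pmod L$ and $u\le v'<u+(3n+1)L$.*

*Proof.* Let $I_1,I_2$ be the sides of $G$, and encode $Y\subseteq I$ by $Z=(Y\cap I_1)\cup(I_2\setminus Y)$. Then $Y$ is a cover if and only if $b\in Z$ implies $a\in Z$ for every edge $ab$ with $a\in I_1$. Also,
$$\omega(Y)=\omega(I_2)+\omega(Z\cap I_1)-\omega(Z\cap I_2).$$
So the codes of covers are closed under union and intersection, and the weight is modular. Consequently the codes of minimum weight covers, which we call *optimal*, are closed under both operations too.

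*A short sequence of covers.* Let $Z_t$ encode $Y_t$. Put $J(i)=\{t\in[u,v]: i\in Z_t\}$ and $F=\bigcap_{t\in[u,v]}Z_t$. Partition the cells with $\emptyset\ne J(i)\ne[u,v]$ into classes $P_1,\dots,P_d$ according to $J(i)$, in order of non-increasing $|J(i)|$.

The optimal set $\bigcap_{t\in J(P_j)}Z_t$ contains $P_j$ and is contained in $W_j=F\cup P_1\cup\dots\cup P_j$. Taking unions shows that every $W_j$ is optimal, including $W_0=F$. Hence so are all sets in the sequence

$$Z_u\cup W_0,\dots,Z_u\cup W_d;\qquad W_d,\dots,W_0;\qquad Z_v\cap W_0,\dots,Z_v\cap W_d .$$

This sequence leads from $Z_u$ to $Z_v$. After repetitions are removed, each step *flips* one class, that is, adds or removes it. A class flips twice if it has the same status in $Z_u$ and $Z_v$, and once or three times otherwise.

*Dates of the flips.* Consider a class that flips at the instants $t_1<\dots<t_f$ in the original plan. Its cells are of the *first kind* if they are protected in period $u$, and of the *second kind* otherwise. The two kinds are protected alternately. Put

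$$D=(t_2-t_1)+(t_4-t_3)+\cdots,\qquad D'=t_f-t_1-D .$$

No cell is protected twice, so $o_i$ divides $D'$ for the first kind and $D$ for the second kind. We prescribe the following residues modulo $L$ for the new flips of this class.

| Number of new flips | Residues |
|---|---|
| 1 | $t_1+D'=t_f-D$ |
| 2 | $t_1,\quad t_1+D=t_f-D'$ |
| 3 | $t_1,\quad t_1+D,\quad t_f$ |

In each case, the following holds modulo $o_i$ for a cell $i$ of the class:

- if $i$ is protected in period $u$, it first leaves the cover at an instant congruent to $t_1$;
- each stay of $i$ in the cover between two flips has length congruent to 0;
- if $i$ is protected in period $v$, it last enters the cover at an instant congruent to $t_f$.

Perform the at most $3n$ flips of all classes in order, starting from instant $u$, each at the first available instant with its prescribed residue. Treat each cell when it enters the cover, and on expiry while it stays there. By the first two facts, cells leave the cover exactly on expiry, so all periods are tight. Let $v'$ be the first period after the last flip that is congruent to $v$ modulo $L$; if there is no flip, count from $u$. Then $v'<u+(3n+1)L$. By the third fact, every cell that flipped has the same remaining protection in $v'$ as it had in $v$. The same holds for the other cells because $v'\equiv v\pmod L$. □

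**Proposition 2.** *Every bipartite landscape satisfies $\sigma\le 20\,nCL^2$.*

*Proof.* Take an optimal plan for $T>20nCL^2$. By Lemma 1, its tight periods after $\ell$ form at most $3CL+1$ intervals. Apply Lemma 2 to each interval with more than $(3n+1)L$ periods, and continue the original plan from the state reached. Each replacement removes a multiple of $L$ periods and saves $\tau$ per period removed. As $\ell\le L$, the new horizon is at most

$$\ell+3CL+(3CL+1)(3n+1)L\le 20nCL^2 .$$

Insertions at one tight period restore the original horizon and cost, and create the required steady interval. □

**Corollary 1.** *On bipartite graphs with $C$ and $L$ polynomially bounded, $ZFTS$ is in NP. If all costs and thresholds are bounded by a constant, then $\sigma=O(n^2)$.*

*Proof.* Compute $\tau$ by a minimum cut. Propositions 1 and 2 reduce the horizon to at most $20nCL^2+L$, and a plan is then a certificate of polynomial size. For bounded data, $C=O(n)$ and $L=O(1)$. □

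## 4 LANDSCAPES WITH ODD CYCLES

We first describe lossless plans by bits with timing constraints. We then make these bits solve a word problem that requires exponentially many steps.

### 4.1 Timed Systems

A *timed system* has a set of *bits* and a family of sets of bits called *groups*. Every bit belongs to some group. An assignment is *valid* if exactly one bit of each group is on. Each bit $x$ has a *modulus* $\pi_x\ge1$. A valid initial assignment is given, with a *phase* $\varphi_x$, a residue modulo $\pi_x$, for each bit that is initially on.

A *run* of length $T$ is a sequence of valid assignments for the periods $1,\dots,T$, starting with the initial one, that obeys the following rule:

> If $x$ is on during a maximal stretch from instant $s$ to instant $e$, then $e\equiv s\pmod{\pi_x}$.

For a stretch containing period 1 we read $s=\varphi_x$. For a stretch containing period $T$ we read $e=T$. The system is *tree-like* if the incidence graph of bits and groups is a tree.

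**Lemma 3.** *From a timed system one can build in polynomial time a landscape with the following property. For every $T\ge\max_x\pi_x$, it has a lossless plan if and only if the system has a run of length $T$. Each lossless plan determines a run, and $Y_t$ changes whenever the assignment does. The graph can be chosen to be:*

1. *the graph in which each group is a clique, with one pendant vertex added to each bit; or*
2. *a $(2h+1)$-cactus, for any fixed $h\ge1$, if the system is tree-like.*

*Proof.* (1) A bit $x$ lying in $d_x$ groups becomes a cell with threshold 1, cost $d_x+1$ and $r_x=0$. Its pendant neighbour $\hat x$ has threshold and cost $\pi_x$, hence weight 1. If $x$ is initially on, let $r_{\hat x}$ be the representative of $\varphi_x$ in $\{1,\dots,\pi_x\}$. Otherwise let $r_{\hat x}=0$. For a vertex cover $Y$ of $G^t$,

$$\omega(Y)=\sum_{\text{groups }K}|Y\cap K|+\sum_{\text{bits }x}|Y\cap\{x,\hat x\}| . \tag{2}$$

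Say that $x$ is on when $x\notin Y$. The term of $K$ is at least $|K|-1$, with equality exactly when one bit of $K$ is on. The term of $x$ is at least 1 if $t>r_{\hat x}$, and at least 0 otherwise. The initial assignment attains all these bounds together.

Hence period $t$ is tight exactly when the assignment is valid, no cell is protected twice, and each bit $x$ satisfies:

- if $t\le r_{\hat x}$, then $x$ is on and $\hat x$ is unprotected;
- if $t>r_{\hat x}$, then $\hat x$ is protected if and only if $x$ is on.

Cells of threshold 1 can be protected in any set of periods without waste. So a sequence of valid assignments with the required beginning comes from a lossless plan exactly when, for each $x$, the periods of $(r_{\hat x},T]$ in which $x$ is on can be tiled by intervals of length $\pi_x$. This is the rule defining a run.

(2) While some group $K$ has at least four bits, choose $x,y\in K$ and replace $K$ by
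$$\{x,y,z\},\qquad\{z,z'\},\qquad(K\setminus\{x,y\})\cup\{z'\},$$
where $z,z'$ are new bits of modulus 1. Valid assignments correspond bijectively, and the system stays tree-like. Construction (1) now gives a 3-cactus.

For $h\ge2$, replace the edge $xy$ of each triangle $K=\{x,y,z\}$ by a path with $2h-2$ inner cells, each with threshold 1, cost 2 and $r=0$. Add their contribution to the term of $K$ in (2). If $x,y\notin Y$, then $Y$ contains $z$ and at least $h$ inner cells, so the term is at least $2h+1$. Otherwise $Y$ contains at least two cells of $K$ and $h-1$ inner cells, so the term is at least $2h$. Every choice of two cells of $K$ extends to a cover of the cycle with value $2h$. Thus the minimum again corresponds to exactly one bit being on, and the argument for (1) applies. □

Relation (2) also gives every $\tau_t$ explicitly, so $LB(T)$ is computable in polynomial time for these landscapes.

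### 4.2 A Word Problem

A *word instance* consists of relations $R_1,\dots,R_m$ on an alphabet $\{1,\dots,k\}$, with $m\ge1$, a start word and a goal letter. A word $w_0\cdots w_m$ is *legal* if $(w_{i-1},w_i)\in R_i$ for all $i$. The start word $u_0\cdots u_m$ is legal, and the goal letter $g$ differs from $u_0$. A *move* changes one letter and keeps the word legal. A *solution* is a sequence of moves from the start word to a word with $w_0=g$. A shortest solution has fewer than $k^{m+1}$ moves.

We use the following theorem (Wrochna, 2018, Theorem 3 of the arXiv version). There is a fixed digraph $H$ for which it is PSPACE-complete to decide whether one given walk can be transformed into another of the same length by changing one vertex at a time, every intermediate sequence being a walk. Examples similar to part 2 below are known for shortest paths (Kamiński et al., 2011); we give a short one in the form we need.

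**Lemma 4.**

1. *For some fixed $k$, deciding whether a word instance has a solution is PSPACE-hard.*
2. *For $k=7$ and each $m$, there is a solvable instance in which every solution changes $w_m$ at least $2^{m-1}$ times.*

*Proof.* (1) Let $u_0\cdots u_m$ and $v_0\cdots v_m$ be the two walks. Add a new letter $g$ and put

$$R_i=E(H)\cup\{(g,g)\}\cup\{(a,g):(a,v_i)\in E(H)\}.$$

In a legal word, the letters $g$ form a suffix. Replacing $g$ in position $i$ by $v_i$ maps legal words to walks, and maps a solution to a transformation of $u$ into $v$. Conversely, once $v$ is reached, its letters can be changed to $g$ from right to left.

(2) Identify the alphabet with $\mathbb Z_7$. Let $R_i$ consist of the pairs $(a,b)$ with $b-2a\in\{-1,0,1\}$, and require also $a\in\{0,1,2\}$ in $R_1$. Start from the zero word, with $g=2$. Call an integer vector $z$ *admissible* if $z_0\in\{0,1,2\}$ and $|z_i-2z_{i-1}|\le1$ for all $i\ge1$. Its reduction modulo 7 is legal.

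Suppose that $z$ is admissible, and that either $i=0$ and $z_0\le1$, or $i\ge1$ and $z_i\le2z_{i-1}$. We claim that $z_i$ can be raised by one through admissible vectors, without changing earlier coordinates. This is clear for $i=m$. For $i<m$, use downward induction to raise $z_{i+1}$ to $2z_i+1$, and then raise $z_i$. Raising $z_0$ twice solves the instance.

Conversely, every solution lifts to admissible vectors starting from $z=0$. When letter $i$ changes, choose its lift in $\{0,1,2\}$ if $i=0$, and within distance 1 of $2z_{i-1}$ otherwise. This changes $z_i$ by at most 2. If $i<m$, the new value of $z_{i+1}-2z_i$ lies in $[-5,5]$ and is congruent to $-1$, $0$ or $1$ modulo 7, so it is one of these three numbers. At the end, $z_0=2$ and $z_i-1\ge2(z_{i-1}-1)$ for all $i\ge1$. Hence $z_m>2^m$, which takes at least $2^{m-1}$ changes. □

### 4.3 Two Vegetation Types

The first construction shows the mechanism in its simplest form. Neighbouring letters are out of step, so they cannot change together. They can be brought into step with the horizon only after the word instance has been solved. By Remark 1, two distinct thresholds are the fewest possible for a long settling time.

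**Proposition 3.** *$ZFTS$ is PSPACE-complete on chordal graphs with thresholds in $\{1,2\}$ and with degrees and costs bounded by an absolute constant. There are arbitrarily large such landscapes with $\sigma=2^{\Omega(n)}$.*

*Proof.* Take a word instance and add a letter $*=k+1$. Put $R'_1=R_1\cup\{(g,*)\}$, and $R'_i=R_i\cup\{(*,b):1\le b\le k+1\}$ for $i\ge2$. Introduce a bit $x_{i,a}$ for each position $i$ and letter $a$, and a bit $y_{i,a,b}$ for each $(a,b)\in R'_i$. For $1\le i\le m$ and $0\le j\le k+1$, the groups are

$$A_{i,j}=\{x_{i-1,a}:a>j\}\cup\{y_{i,a,b}:a\le j\},$$
$$B_{i,j}=\{y_{i,a,b}:b>j\}\cup\{x_{i,b}:b\le j\}.$$

The groups with $j\in\{0,k+1\}$ select one letter $w_i$ per position and one pair per relation. The other groups force the $i$-th pair to be $(w_{i-1},w_i)$. So valid assignments correspond to words legal for $R'$.

List the groups by increasing $i$, taking for each $i$ first the $A_{i,j}$ and then the $B_{i,j}$ by increasing $j$. Every bit occurs in consecutive groups. The graph of Lemma 3(1) is therefore an interval graph with pendant vertices added, and so it is chordal.

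Give modulus 2 to the bits $x_{i,a}$ with $a\ne*$, and modulus 1 to all others. Start from the word $u$, giving $x_{i,u_i}$ the phase $i\bmod 2$.

Consider a run of even length. Up to and including its first change to $*$, position $i$ changes only at instants congruent to $i$ modulo 2. Position 1 must become $*$ at some time, since otherwise the length would be odd. Look at the first instant at which a $*$ appears. Position 0 never holds $*$, and a $*$ in position $i\ge2$ requires one in position $i-1$. So position 1 becomes $*$ at this instant, and $w_0=g$. The instant is odd, so $w_0=g$ held already before it. At each earlier instant, only positions of one parity change, and these changes can be made one at a time. The run thus contains a solution.

Conversely, perform a shortest solution, with each move at the next instant of the right parity. Then change the positions $1,\dots,m$ to $*$ in this order, in the same way. This gives a run of every even length $T\ge2(k^{m+1}+m+1)$.

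Such a $T$ has $O(m)$ binary digits for fixed $k$. The landscape has $O(m)$ cells and bounded degrees and costs. Lemmas 3 and 4(1) show that deciding $\beta(T)\le LB(T)$ is PSPACE-hard.

For the instances of Lemma 4(2) and all large even $T$, every optimal plan is lossless, and hence changes $Y_t$ at least $2^{m-1}$ times. A plan with a steady interval of $T-\sigma$ periods changes $Y_t$ at most $\sigma$ times. Therefore $\sigma\ge2^{m-1}$. □

### 4.4 Cactus Graphs

In a tree-like system, two neighbouring parts share a single bit, whose value cannot encode a letter. We encode letters instead in the *dates* at which this bit changes, using the following gadget.

A *switch* with parameters $(N,P,Q)$, where $Q$ divides $P$, is a bit $x$ of modulus 1 with four private bits. These are $x^{\rm off},x^{\rm hold},x^{\rm free},x^{\rm idle}$, with moduli $N,P,Q,Q$ respectively. They form the groups

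$$\{x,x^{\rm off}\},\qquad\{x^{\rm off},x^{\rm hold},x^{\rm free}\},\qquad\{x^{\rm free},x^{\rm idle}\}.$$

Initially $x^{\rm idle}$ is on with phase 0. One of $x^{\rm off}$ and $x^{\rm hold}$ is also on, and its phase is called the phase of the switch. We use the same conventions as before for initial and final stretches.

**Lemma 5.** *In a run whose length is a multiple of $Q$, each maximal stretch of constant value of $x$, from instant $s$ to instant $e$, satisfies:*

- *(S1) if $x$ is off, then $e\equiv s\pmod N$;*
- *(S2) if $x$ is on, then $e\equiv s\pmod P$, or $e\equiv s\equiv0\pmod Q$.*

*Conversely, for such a length, any behaviour of $x$ obeying these rules extends to its private bits, provided an initial on-stretch satisfies the first alternative of (S2).*

*Proof.* (S1) is the rule for $x^{\rm off}$. The bits $x^{\rm free}$ and $x^{\rm idle}$ alternate from phase 0, so they change only at multiples of $Q$. An on-stretch of $x$ is divided into stretches of $x^{\rm hold}$ and $x^{\rm free}$. If $x^{\rm free}$ does not occur, then $e\equiv s\pmod P$. If it does, all endpoints of these stretches are multiples of $Q$, because $Q$ divides $P$.

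For the converse, use $x^{\rm hold}$ throughout each on-stretch satisfying the first alternative, and $x^{\rm free}$ throughout the others. □

**The construction.** Take a word instance. Let $p_0,p_1,p_2$ be the three smallest primes that are at least $\max(k,7)$, and write $p_j=p_{j\bmod3}$. Let $q_i=3$ for odd $i$ and $q_i=5$ for even $i$. Put $M=30p_0p_1p_2$. We use three kinds of switches.

| Switch | Range | $N$ | $P$ | $Q$ |
|---|---|---|---|---|
| pair switch $X_{i,a,b}$ | $1\le i\le m$, $(a,b)\in R_i$ | $p_{i-1}p_i$ | $p_{i-1}p_iq_i$ | $q_i$ |
| editor $D_j$ | $0\le j\le m$ | $2$ | $2\,(p_{j-1}q_j)\,(p_{j+1}q_{j+1})$ | $q_{\max(j,1)}$ |
| rest switch $S_i$ | $1\le i\le m$ | $q_i$ | $q_i$ | $q_i$ |

The first bracket is omitted for $D_0$ and the second for $D_m$. There is one exception to the table: the *goal switches* $X_{1,g,b}$ have $Q=1$.

The phase of $X_{i,a,b}$ is congruent to $a$ modulo $p_{i-1}$, to $b$ modulo $p_i$, and to 1 modulo $q_i$. The phase of $D_j$ is $j\bmod2$, and that of $S_i$ is 0. The switches are joined by the groups

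$$K_i=\{D_{i-1},D_i,S_i\}\cup\{X_{i,a,b}:(a,b)\in R_i\},\qquad 1\le i\le m .$$

Initially the switches $X_{i,u_{i-1},u_i}$ are on and the others are off. The system is tree-like, and all its moduli divide $M$.

The idea is that $D_j$ remembers the letters $w_{j-1}$ and $w_{j+1}$ while it is on, but forgets $w_j$. The residue 1 modulo $q_i$ keeps $K_i$ out of step with the horizon until a goal switch is reached.

**Lemma 6.** *Every run whose length $T$ is a multiple of $M$ yields a solution of the word instance. The changes of $w_m$ in this solution occur at distinct instants at which the assignment changes.*

*Proof.* Let $t^*$ be the first instant at which a goal switch is turned on, or $t^*=T$ if there is none. We first prove:

> Each on-stretch of a switch $x$, from $s$ to $e\le t^*$, satisfies $e\equiv s\pmod{P_x}$. It also satisfies $s\equiv e\equiv1\pmod{q_i}$ for every group $K_i$ containing $x$.

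We use induction on $e$. The switch $x$ is not a goal switch, since $u_0\ne g$ and $e\le t^*$. Let $K_i$ contain $x$. Either $s$ is the initial phase of a pair switch, or an earlier on-stretch in $K_i$ ends at $s$. In both cases $s\equiv1\pmod{q_i}$. As $Q_x$ is one of these $q_i$, the second alternative of (S2) is excluded. So $e\equiv s\pmod{P_x}$. Each of these $q_i$ divides $P_x$, and the claim follows.

If no goal switch were ever on, the last stretch in $K_1$ would give $T\equiv1\pmod 3$. Hence a goal switch is turned on at $t^*<T$.

Since $N_x$ divides $P_x$, the claim and (S1) show that, up to and including $t^*$, each switch changes only at instants congruent to its phase modulo $N_x$. This has three consequences:

- no rest switch is turned on, since changes in $K_i$ occur at instants congruent to 1 modulo $q_i$;
- two pair switches of $K_i$ never change together, since their phases differ modulo $p_{i-1}p_i$;
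- the two editors of $K_i$ never change together, since their phases differ modulo 2.

Thus each change in $K_i$ exchanges a pair switch with an editor.

The *current pair* of $K_i$ is the pair $(a,b)$ of its pair switch that is on, or was on most recently. We show that the current pairs always spell a legal word. This holds initially, and they change only when an editor is turned off.

Let $D_j$ be on from $s$ to $e\le t^*$, with $0<j<m$. During this stretch, $K_j$ and $K_{j+1}$ have fixed current pairs $(a,b)$ and $(b,c)$, whose switches were turned off at $s$. Let $(a',b')$ and $(b'',c')$ be the pairs turned on at $e$. Then

$$a'\equiv e\equiv s\equiv a\pmod{p_{j-1}},\qquad c'\equiv e\equiv s\equiv c\pmod{p_{j+1}},\qquad b'\equiv e\equiv b''\pmod{p_j}.$$

The primes are at least $k$, so $a'=a$, $c'=c$ and $b'=b''$. Only the letter $w_j$ can have changed, and the word is legal. For $j=0$ or $j=m$, the same argument applies with a single group.

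Editors turned off at the same instant share no group, so their moves can be made one after another. At $t^*$ the first letter becomes $g$. □

**Lemma 7.** *If the word instance is solvable, there is a run of length $T$ for every multiple $T$ of $M$ with $T\ge M\,(2k^{m+1}+2m(k^2+1)+2)$.*

*Proof.* We describe a sequence of changes. Each takes place at the first instant after the previous one that has the stated residues. By the Chinese remainder theorem, the wait is at most $M$. It suffices to check the rules of Lemma 5.

*Stage 1: solving the instance.* Follow a shortest solution. To change $w_j$ into $b$, turn $D_j$ on at an instant $s$ with

$$s\equiv j\pmod2,\qquad s\equiv1\pmod{15},\qquad s\equiv w_i\pmod{p_i}\ \text{ for the positions } i \text{ with } |i-j|\le1 .$$

The pair switches in its groups are turned off at $s$. Turn $D_j$ off at an instant $e$ with the same residues, except that $e\equiv b\pmod{p_j}$, and turn on the pair switches of the new word.

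Pair switches change only at their phase modulo their parameter $P$. The editor changes only at instants of its own parity. It also has $e\equiv s\pmod{P}$, because $p_j$ does not divide its parameter $P$. So (S1) and the first alternative of (S2) hold throughout.

*Stage 2: turning on the rest switches.* A goal switch is now on. Replace it by $S_1$ at a multiple of $M$, which (S2) allows because its parameter $Q$ is 1. Then, for $j=1,\dots,m$ in order, do the following.

- Turn $D_j$ on at an instant $s$ with $s\equiv j\pmod2$ and $s\equiv0\pmod{q_j}$. If $j<m$, require also that $s$ equal, modulo $p_jp_{j+1}q_{j+1}$, the phase of the pair switch that is on in $K_{j+1}$. That switch and $S_j$ are turned off.
- Turn $D_j$ off at a multiple of $M$, turning on $S_j$ and, if $j<m$, also $S_{j+1}$.

The moduli in the first step are pairwise coprime. The editor uses the second alternative of (S2), and the pair switch uses the first. Each $S_i$ changes only at multiples of $q_i$.

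*Stage 3: resetting the pair switches.* For each $i$ and each pair switch $X$ of $K_i$, replace $S_i$ by $X$ at a multiple of $q_i$ that satisfies (S1) for $X$. Such instants exist because $q_i$ is coprime to $p_{i-1}p_i$. Replace $X$ by $S_i$ again at a multiple of $M$, using the second alternative of (S2).

Every switch other than $D_0$ has now last changed at a multiple of $M$. The switch $D_0$ is off, has phase 0, and has changed only at even instants. The final stretches can therefore all end at any later multiple of $M$. We have used at most $2k^{m+1}+1+2m+2mk^2$ changes. □

**Proposition 4.** *There is an absolute constant $\kappa$ such that the following holds for every fixed $h\ge1$. Consider landscapes on $(2h+1)$-cacti of maximum degree at most 6, with all costs and thresholds at most $\kappa$.*

1. *$ZFTS$ is PSPACE-complete on them. This holds already for the question whether $\beta(T)=LB(T)$.*
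2. *There are arbitrarily large such landscapes in which, for infinitely many horizons, every optimal plan changes $Y_t$ at least $2^{\Omega(n)}$ times. Their settling time is $2^{\Theta(n)}$. The implied constants depend on $h$.*

*Proof.* Apply Lemma 3(2) to the construction, with $k$ as in Lemma 4. The landscape has $\Theta(m)$ cells. Its thresholds divide $M$ and its costs are at most $M$, a number that depends only on $k$.

After the large groups are split, every group has at most three bits. An editor lies in at most two groups besides its private group of size two, and every other bit lies in at most two groups. Counting the pendant cell, all degrees are at most 6.

Choose $T$ as in Lemma 7, with $O(m)$ binary digits. By Lemmas 3, 6 and 7, we have $\beta(T)=LB(T)$ exactly when the word instance is solvable. Part 1 follows from Lemma 4(1).

For the instances of Lemma 4(2) and all large multiples $T$ of $M$, every optimal plan is lossless. By Lemmas 3 and 6, it changes $Y_t$ at least $2^{m-1}$ times. As in Proposition 3, this gives $\sigma\ge2^{m-1}$. Proposition 1 gives $\sigma=2^{O(n)}$. □

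Combining the two sides gives the dichotomy.

**Proposition 5.** *Let $\mathcal C$ be a hereditary class of graphs closed under gluing, and fix a constant $\kappa'\ge\kappa$. Consider the landscapes with graph in $\mathcal C$ and with costs and thresholds at most $\kappa'$, the horizon being written in binary.*

1. *If every graph of $\mathcal C$ is bipartite, the settling time is $O(n^2)$ and $ZFTS$ is in NP.*
2. *Otherwise, the largest settling time on at most $n$ cells is $2^{\Theta(n)}$ and $ZFTS$ is PSPACE-complete.*

*Proof.* Part 1 is Corollary 1. In part 2, a shortest odd cycle of a non-bipartite member is induced. So $\mathcal C$ contains a cycle of some length $2h+1$, as well as a single edge. By gluing, it contains every $(2h+1)$-cactus. Apply Propositions 1 and 4. □

**Corollary 2.** *With bounded costs and thresholds and a binary horizon as in Proposition 5, $ZFTS$ is PSPACE-complete and has exponential worst-case settling time on each of the following classes: planar graphs, chordal graphs, outerplanar graphs, and graphs of treewidth at most 2 with girth at least any fixed number.*

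## 5 DISCUSSION AND FUTURE DIRECTIONS

Bipartite and chordal graphs receive the same asymptotic guarantee in (Demange and Tanasescu, 2016), because MIN WEIGHTED VERTEX COVER is easy on both. Their optimal plans nevertheless behave very differently. On a bipartite graph, the minimum weight covers form a lattice, and every waste-free transition can be carried out with at most three flips per cell. Once odd cycles can be glued together, a waste-free transition may require exponentially many changes.

These results agree with the asymptotic guarantee. Re-treating a minimum weight cover from period 1 costs at most $T\tau+C$, while $\beta(T)\ge(T-\ell)\tau$ and $\tau\le C$. All the changes in our examples therefore save at most $(\ell+1)C$. This is an argument for periodic plans in practice: giving up an amount independent of the horizon can simplify the plan exponentially. The PSPACE-hardness needs a binary horizon, since $ZFTS$ is in NP when $T$ is unary. The bounds on the settling time do not depend on any encoding.

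Three questions remain open. We do not know whether the quadratic bound for bipartite landscapes with bounded data can be made linear. Our cactus construction uses a constant but large set of thresholds, and it would be interesting to know whether two suffice, as they do on chordal graphs. Finally, both constructions rely on staggered initial ages, which leaves open the settling time of non-bipartite landscapes in which every cell starts old.
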